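# First Order Convex Approximations Upper Semicontinuous along Segments. Exact Comparison with the Generalized Gradient

Claude

*Autonomous unpublished manuscript*

Der Mittelwertsatz von STUDNIARSKI verlangt von den konvexen Approximationen erster Stufe nur die Oberhalbstetigkeit längs Strecken. Es wird bestimmt, wo solche Approximationen den verallgemeinerten Gradienten von CLARKE verbessern können. Für lokal Lipschitzsche Funktionen auf einem separablen Banachraum treten dabei genau die abzählbaren Vereinigungen nirgends dichter Teilmengen von Lipschitz-Hyperflächen auf. Die Lipschitz-Voraussetzung ist genau dann entbehrlich, wenn der Raum endlichdimensional ist.

В теореме Студнярского о среднем от выпуклых аппроксимаций первого порядка требуется полунепрерывность сверху лишь вдоль отрезков. Выясняется, где такие аппроксимации могут уточнять обобщённый градиент Кларка. Для локально липшицевых функций на сепарабельном банаховом пространстве возникающие множества — в точности счётные объединения нигде не плотных подмножеств липшицевых гиперповерхностей. Условие липшицевости можно отбросить тогда и только тогда, когда пространство конечномерно.

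The mean value theorem of STUDNIARSKI requires first order convex approximations to be upper semicontinuous only along segments. We determine where such approximations can improve on CLARKE's generalized gradient. For locally Lipschitzian functions on a separable Banach space, the sets which occur are exactly the countable unions of nowhere dense subsets of Lipschitz hypersurfaces. The Lipschitz assumption can be dropped if and only if the space is finite-dimensional.

## 1. Introduction

Suppose that $f$ is continuous on a segment $[a,b]$ and has a first order convex approximation $\varphi_x$, in the sense of IOFFE [8], at each $x\in\,]a,b[$. STUDNIARSKI [12: Theorem 1] proved that, if $x\mapsto\varphi_x(b-a)$ and $x\mapsto\varphi_x(a-b)$ are upper semicontinuous on $]a,b[$, then $f(b)-f(a)=\langle x^*,b-a\rangle$ for some $c\in\,]a,b[$ and $x^*\in\partial\varphi_c(0)$. This includes the theorem of LEBOURG [9] on the generalized gradient $\partial f$.

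In this hypothesis each direction is tested only along lines having that direction. If full upper semicontinuity were required, $\partial\varphi_x(0)$ would always contain $\partial f(x)$, and nothing would be gained for Lipschitzian functions. We therefore ask: *if the hypotheses hold on every segment, at which points can $\partial\varphi_x(0)$ fail to contain $\partial f(x)$?*

Call a set *thin* if it is a countable union of sets, each nowhere dense in some Lipschitz hypersurface. For locally Lipschitzian functions on a separable Banach space, the exceptional sets are exactly the thin sets (Theorem 4). On every thin set one can have a strict improvement of $\partial f$ with no loss elsewhere. We also find all the exceptional sets of a given locally Lipschitzian function (Theorem 2). Both results rest on a description of the points at which the generalized gradient does not commute with restriction to a generic $k$-dimensional affine subspace (Theorem 1). In finite dimensions the answer is the same for arbitrary, even discontinuous, functions (Theorems 3 and 4). In infinite dimensions it fails for continuous ones (Proposition 6).

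Two groups of earlier results are close to ours. GILES and SCIFFER [6] showed that, for a locally Lipschitzian function on a separable Banach space, Clarke's derivative equals the upper Dini derivative on a residual set. Hence the exceptional set is of first category even without semicontinuity. It may then have full measure, as the functions of BORWEIN and WANG [3] show.

The second group concerns functions continuous on all lines. SLOBODNIK [11] proved that their sets of discontinuity in $\mathbf R^n$ are thin. ZAJÍČEK [15, 16] extended this to functions with the Baire property on separable Banach spaces, and showed that Slobodnik's condition is not sufficient. BANAKH and MASLYUCHENKO [1] gave a characterization in other terms. We borrow the use of category and cones from these papers. Their theorems do not apply to $x\mapsto\varphi_x(h)$, which is only semicontinuous, and only on lines parallel to $h$. In our problem thinness turns out to be sufficient as well.

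Unless otherwise stated, $X\neq\{0\}$ is a separable real Banach space and $U\subset X$ is open. For $f:U\to\mathbf R$ we write

$$f'_+(x;h)=\limsup_{\lambda\downarrow0}\frac{f(x+\lambda h)-f(x)}{\lambda},\qquad f^\circ(x;h)=\limsup_{z\to x,\ \lambda\downarrow0}\frac{f(z+\lambda h)-f(z)}{\lambda}.$$

If $f$ is Lipschitzian with constant $L$ near $x$, then $f^\circ(x;\cdot)$ is sublinear and $L$-Lipschitzian, $f^\circ(\cdot;h)$ is upper semicontinuous at $x$, and $\partial f(x)$ is the subdifferential of $f^\circ(x;\cdot)$ at $0$ (see [4]).

We use the classical monotonicity theorem: if $g$ is continuous on an interval and its upper right Dini derivative is at most $\alpha$ outside a finite set, then

$$g(t')-g(t)\le\alpha(t'-t)\quad\text{for }t<t'. \tag{1}$$

In particular, for locally Lipschitzian $f$,

$$\text{if } f^\circ(x+th;h)\le\alpha\text{ for all small }t>0,\text{ then } f'_+(x;h)\le\alpha. \tag{2}$$

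## 2. Admissible families and thin sets

A family $\varphi=(\varphi_x)_{x\in U}$ of continuous sublinear functions on $X$ will be called *admissible* for $f:U\to\mathbf R$ if, for all $x\in U$ and $h\in X$:

a) $t\mapsto f(x+th)$ is continuous at $0$;

b) $f'_+(x;h)\le\varphi_x(h)$, so that $\varphi_x$ is a first order convex approximation for $f$ at $x$;

c) $t\mapsto\varphi_{x+th}(h)$ is upper semicontinuous at $0$.

These are the hypotheses of [12: Theorem 1], imposed on all segments in $U$. We put

$$E(f,\varphi)=\{x\in U\mid \varphi_x(h)<f^\circ(x;h)\text{ for some }h\in X\}.$$

For locally Lipschitzian $f$, this is the set of points where $\partial f(x)\not\subset\partial\varphi_x(0)$.

**Examples:** 1. If $f$ is locally Lipschitzian, then $\varphi_x=f^\circ(x;\cdot)$ is admissible. If $\varphi$ is admissible and all functions $x\mapsto\varphi_x(h)$ are upper semicontinuous on $U$, then $E(f,\varphi)=\emptyset$ by (1).

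2. Let $\chi\not\equiv0$ be smooth and supported in $[1,2]$. On $\mathbf R^2$ consider $\chi(\eta/\xi^2)$ and $\xi^2\chi(\eta/\xi^2)$, both taken as $0$ for $\xi=0$. On each line through the origin they vanish near the origin, so their Gâteaux derivatives form admissible families. The first function is discontinuous. The second is locally Lipschitzian, with $\partial\varphi_0(0)=\{0\}\ne\partial f(0)$.

**Proposition 1:** *If $\varphi$ is admissible for $f$, then $f$ is locally Lipschitzian on each line, and*

$$\limsup_{t\to0,\ \lambda\downarrow0}\lambda^{-1}\big(f(x+(t+\lambda)h)-f(x+th)\big)\le\varphi_x(h). \tag{3}$$

**Proof:** If $\alpha>\varphi_x(h)$, then $f'_+(x+th;h)\le\alpha$ for small $|t|$. Hence (3) follows from (1). Applying (3) to $h$ and $-h$ gives the Lipschitz condition ■

Fix an integer $k$ with $1\le k\le\dim X$. A *Lipschitz surface of codimension $k$* is a set

$$S=\{y+g(y)\mid y\in Y\},$$

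where $X=Y\oplus K$, $Y$ is closed, $\dim K=k$, and $g:Y\to K$ is Lipschitzian. The projections onto $Y$ and $K$ are denoted by $\pi$ and $\kappa$. A set is *$k$-thin* if it is a countable union of sets, each nowhere dense in some such surface. Thus "thin" means "1-thin".

Subsets and countable unions of $k$-thin sets are $k$-thin. In $\mathbf R^n$ such sets have Hausdorff dimension at most $n-k$, and for $k=n$ they are empty.

Let $\mathcal L$ be the Banach space of linear operators $A:\mathbf R^k\to X$, where $\mathbf R^k$ has the Euclidean norm $|\cdot|$. Let $e$ be the first unit vector of $\mathbf R^k$. For $k=1$ we identify $A$ with $Ae\in X$.

**Proposition 2:** *Let $F\subset X$ be closed, $A_0\in\mathcal L$ injective, $r,\delta>0$, and*

$$G=\{x+Au\mid x\in F,\ \|A-A_0\|<r,\ 0<|u|<\delta\}.$$

*Then $G$ is open, $F\setminus G$ is covered by countably many Lipschitz surfaces of codimension $k$, and $F\setminus\operatorname{int}(F\cup G)$ is $k$-thin.*

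**Proof:** For $u\ne0$ the map $A\mapsto Au$ is open, so $G$ is open. Put $K=A_0(\mathbf R^k)$ and choose a closed complement $Y$. Let $\eta=r/\|A_0\|$, and take $\rho>0$ such that $|A_0^{-1}\kappa w|<\delta$ whenever $\|w\|<\rho$. Define

$$C=\{w\mid \|\pi w\|<\eta\|\kappa w\|,\ \|w\|<\rho\}.$$

For $w\in C$ put $u=A_0^{-1}\kappa w$ and $A=A_0+|u|^{-2}\langle u,\cdot\rangle\pi w$. Then $Au=w$ and $\|A-A_0\|<r$. Hence $F+C\subset G$.

Write $F\setminus G$ as a countable union of closed sets $H$ of diameter less than $\rho$. If $x,x'\in H$, then $x-x'\notin C$, so

$$\eta\|\kappa(x-x')\|\le\|\pi(x-x')\|.$$

Thus $H$ is the graph of a Lipschitzian map $\pi(H)\to K$. Extending its coordinates to $Y$, we obtain a surface $S\supset H$.

Suppose that the closed set $H\setminus\operatorname{int}(F\cup G)$ contains a nonempty relatively open $S'\subset S$. Then $S'+\{w\in K\mid\|w\|<\rho\}$ is an open subset of $F\cup G$ containing $S'$, a contradiction. So this set is nowhere dense in $S$ ■

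The next two propositions supply the functions needed for the converse statements. The first is a variant of the category constructions in [2, 3].

**Proposition 3:** *Let $p:X\to[1,2]$ be lower semicontinuous, and let $\bar p$ be its upper semicontinuous envelope. There is a Lipschitzian $f:X\to\mathbf R$ such that*

$$f^\circ(x;h)=\bar p(x)\|h\|\quad\text{for all }x,h\in X. \tag{4}$$

**Proof:** Let $\mathcal F$ consist of the bounded functions which, on every open ball $V$, are Lipschitzian with constant $\sup_Vp$. It is complete in the uniform metric, and its members satisfy "$\le$" in (4).

Given an open ball $V$, a unit vector $h$ and $c<\inf_Vp$, let $O(V,h,c)$ be the set of $g\in\mathcal F$ such that $g(w+\lambda h)-g(w)>c\lambda$ for some $\lambda>0$ and $w$ with $w,w+\lambda h\in V$. This set is open. We show that it is dense.

Take $g\in\mathcal F$ and $0<\tau<1$, and put $M=\sup_Vp$. By lower semicontinuity there is an open ball $W\subset V$, with centre $z$ and radius $\rho$, such that $m=\inf_Wp>\tau M$. For $0<\varepsilon<(m-\tau M)\rho/2$ define

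$$\tilde g(w)=\max\{\tau g(w),\ \tau g(z)+\varepsilon-m\|w-z\|\}\quad(w\in W),$$

and $\tilde g=\tau g$ outside $W$. Then $0\le\tilde g-\tau g\le\varepsilon$, and $\tilde g(w)=\tau g(w)$ for $\|w-z\|\ge\rho/2$.

On any open ball $V'$, the function $\tilde g$ is locally Lipschitzian with constant $\sup_{V'}p$, because $m\le p$ on $W$. Since $V'$ is convex, $\tilde g\in\mathcal F$. For small $\lambda>0$ we have $\tilde g(z)-\tilde g(z-\lambda h)=m\lambda>c\lambda$. Letting $\tau\to1$ and $\varepsilon\to0$ proves the density.

By Baire's theorem, some $f$ belongs to all the sets $O(V,h,c)$ with $V$ in a countable base of balls, $h$ in a countable dense subset of the unit sphere, and $c$ rational. If $c<\bar p(x)$, every neighbourhood of $x$ contains a basic ball on which $\inf p>c$. Hence $f^\circ(x;h)\ge\bar p(x)$ for the chosen vectors $h$, and (4) follows by continuity ■

Given sets $F_1,F_2,\dots$, the *index* of a point of their union is the least $j$ for which it belongs to $F_j$.

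**Proposition 4:** *For $j=1,2,\dots$, let $F_j$ be closed and nowhere dense in a Lipschitz surface $S_j$ of codimension $k$, given by $g_j:Y_j\to K_j$. Then there are a Lipschitzian $f$ and a function $\bar p:X\to[1,2]$ satisfying (4), and open sets $C_j\supset K_j\setminus\{0\}$ invariant under multiplication by nonzero scalars, with the following properties. The function $\bar p$ is continuous at each point outside $\bigcup F_j$. If $x$ has index $j$, then*

$$\bar p(x+w)\le\bar p(x)-\tfrac12\,4^{-j}\quad\text{for all sufficiently small }w\in C_j. \tag{5}$$

**Proof:** Choose $0<\eta_j\le1$ with $\eta_j\operatorname{Lip}g_j\le1/2$, and put

$$C_j=\{w\mid\|\pi_jw\|<\eta_j\|\kappa_jw\|\},\qquad \sigma_j(z)=\|\kappa_jz-g_j(\pi_jz)\|.$$

Define $\theta_j=0$ on $F_j$ and

$$\theta_j(z)=\max\{0,\ 1-4\sigma_j(z)/\operatorname{dist}(z,F_j)\}\quad(z\notin F_j).$$

If $F_j$ is empty, take $\theta_j=0$. (Similar functions are used in [1].) Then $\theta_j$ is lower semicontinuous and is continuous off $F_j$. For nonempty $F_j$, it equals $1$ on $S_j\setminus F_j$.

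For $x\in F_j$ and $w\in C_j$ we have

$$\sigma_j(x+w)\ge\|\kappa_jw\|/2\ge\|w\|/4,$$

so that $\theta_j(x+w)=0$.

Apply Proposition 3 to $p=1+\sum_j4^{-j}\theta_j$. At each point outside $\bigcup F_j$ the function $p$ is continuous, hence so is $\bar p$.

Let $x$ have index $j$. Then $p_j=1+\sum_{i<j}4^{-i}\theta_i$ is continuous near $x$. Since $x$ lies in the closure of $S_j\setminus F_j$, we have $\bar p(x)\ge p_j(x)+4^{-j}$. On the open set $x+C_j$ we have $p\le p_j+4^{-j}/3$, and near $x$ the same bound holds there for $\bar p$. This gives (5) ■

## 3. Restrictions to affine subspaces

Let $f:U\to\mathbf R$ be locally Lipschitzian. For $x\in U$ and $A\in\mathcal L$ put $f_{x,A}(u)=f(x+Au)$. Clearly,

$$f_{x,A}^\circ(0;s)\le f^\circ(x;As)\quad\text{for all }s\in\mathbf R^k. \tag{6}$$

We call $A$ *exact* at $x$ if equality holds for all $s$, that is, if $\partial f_{x,A}(0)=A^*\partial f(x)$. Let $D_k(f)$ be the set of those $x\in U$ at which the non-exact operators form a set of second category in $\mathcal L$.

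**Proposition 5:** *The set $D_k(f)$ is the union of a sequence of closed $k$-thin sets $F_j$ with the following property. For each $j$ there are an injective $A_j\in\mathcal L$ and numbers $r_j,\gamma_j>0$ such that, if $x\in F_j$ and $\|A-A_j\|<r_j$, then*

$$x+Au\notin F_j\quad\text{and}\quad f^\circ(x+Au;Ae)\le f^\circ(x;Ae)-\gamma_j \tag{7}$$

*for all sufficiently small $u\ne0$.*

**Proof:** Cover $U$ by countably many closed balls, each having a neighbourhood on which $f$ agrees with a function Lipschitzian on $X$. We may treat these functions separately and intersect the resulting sets with the balls. So assume that $f$ is Lipschitzian on $X$ with constant $L>0$.

Fix a countable dense set $\mathcal A\subset\mathcal L$ of injective operators. Let $A_0\in\mathcal A$, and let $\alpha,\beta,r$ be rational with $r>0$ and $\alpha+4Lr\le\beta$. Denote by $F$ the set of those $x$ for which $f^\circ(x;A_0e)\ge\beta$ and

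$$f(x+A(u+\lambda e))-f(x+Au)\le\alpha\lambda \tag{8}$$

whenever $\|A-A_0\|<r$, $|u|<r$ and $0<\lambda<r$. There are countably many such sets, and each is closed.

If $x\in F$ and $\|A-A_0\|<r$, then

$$f^\circ_{x,A}(0;e)\le\alpha<\beta-Lr\le f^\circ(x;Ae).$$

Thus $F\subset D_k(f)$.

Conversely, let $x\in D_k(f)$, and let $M$ be the set of $A$ for which (6) is strict at $s=e$. For each nonzero $s\in\mathbf Q^k$ fix an automorphism $T_s$ of $\mathbf R^k$ with $T_se=s$. If $A$ is not exact, then by continuity (6) is strict for some such $s$, and so $AT_s\in M$. The maps $A\mapsto AT_s$ are homeomorphisms of $\mathcal L$. Hence $M$ is of second category.

Now $M$ is covered by the closed sets

$$\{A\mid f^\circ(x;Ae)\ge\beta,\text{ and (8) holds for }|u|<\delta,\ 0<\lambda<\delta\},$$

where $\alpha<\beta$ and $\delta>0$ are rational. One of them has an interior point. It therefore contains a ball with centre $A_0\in\mathcal A$ and rational radius $r\le\min\{\delta,(\beta-\alpha)/(4L)\}$. So $x$ belongs to one of the sets $F$.

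Fix one of these sets. Take $G$ as in Proposition 2 with $\delta=r$, and put $V=\operatorname{int}(F\cup G)$. Every $z\in F\cup G$ has the form $x+Au$ with $x\in F$, $\|A-A_0\|<r$ and $|u|<r$. By (8), $f'_+(z;Ae)\le\alpha$, and so $f'_+(z;A_0e)\le\alpha+Lr$. From (1) we get

$$f^\circ(z;A_0e)\le\alpha+Lr<\beta\quad\text{for all }z\in V.$$

Hence $F\cap V=\emptyset$, and $F$ is $k$-thin by Proposition 2.

Finally, let $x\in F$, $\|A-A_0\|<r$ and $0<|u|<r$. Then $x+Au\in G\subset V$. This point is therefore not in $F$, and

$$f^\circ(x+Au;Ae)\le\alpha+2Lr\le\beta-2Lr\le f^\circ(x;Ae)-Lr\quad ■$$

**Theorem 1:** *For every locally Lipschitzian $f:U\to\mathbf R$, the set $D_k(f)$ is a $k$-thin $F_\sigma$ set. Conversely, every $k$-thin $F_\sigma$ set in $X$ equals $D_k(f)$ for some Lipschitzian $f:X\to\mathbf R$.*

**Proof:** The first assertion is contained in Proposition 5.

A $k$-thin $F_\sigma$ set can be written as $\bigcup F_j$ with $F_j$ as in Proposition 4: intersect its closed pieces with the closures of its nowhere dense pieces. Take $f$ from that proposition. By (4) and (7), $\bar p$ is discontinuous at every point of $D_k(f)$. Hence $D_k(f)\subset\bigcup F_j$.

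Let $x$ have index $j$. The operators $A$ which map the unit sphere of $\mathbf R^k$ into $C_j$ form a nonempty open set. For each of them, (4), (5) and (1) yield

$$f^\circ_{x,A}(0;e)\le\big(\bar p(x)-\tfrac12\,4^{-j}\big)\|Ae\|<f^\circ(x;Ae).$$

Thus $x\in D_k(f)$ ■

## 4. The comparison theorems

We first answer the question for a given function.

**Theorem 2:** *Let $f:U\to\mathbf R$ be locally Lipschitzian. A set $E\subset U$ equals $E(f,\varphi)$ for some admissible family $\varphi$ if and only if $E\subset D_1(f)$.*

**Proof:** Let $\varphi$ be admissible and $x\notin D_1(f)$. The vectors $h$ exact at $x$ are dense, and for them (3) reads $f^\circ(x;h)\le\varphi_x(h)$. By continuity this holds for all $h$. Hence $E(f,\varphi)\subset D_1(f)$.

Now let $E\subset D_1(f)$. Take $F_j$, $h_j=A_je$, $r_j$, $\gamma_j$ from Proposition 5. Choose $l_j\in X^*$ with $l_j(h_j)=1$, and define the sublinear function

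$$\psi_j(h)=c_j\big(\|h-l_j(h)h_j\|-r_jl_j(h)\big),$$

where $c_j>0$ is so small that $c_jr_j\le\gamma_j$ and $|\psi_j(h)|\le\|h\|$ for all $h$. Put

$$\psi_{j,x}=\begin{cases}0&\text{if }x\notin F_j,\\ \psi_j&\text{if }x\in F_j\cap E,\\ \max\{\psi_j,0\}&\text{if }x\in F_j\setminus E,\end{cases}\qquad \varphi^j_x=f^\circ(x;\cdot)+\psi_{j,x}.$$

We check conditions b) and c) for $\varphi^j$ at a pair $(x,h)$.

If $\psi_{j,x}(h)\ge0$, then b) is clear. Moreover, $z\mapsto\psi_{j,z}(h)$ has a local maximum at $x$, so c) follows from the upper semicontinuity of $f^\circ(\cdot;h)$.

If $\psi_{j,x}(h)<0$, then $x\in F_j$ and $l_j(h)>0$. By homogeneity we may assume $l_j(h)=1$. Then $\|h-h_j\|<r_j$ and $\psi_j(h)\ge-\gamma_j$. By (7), for small $t\ne0$,

$$\varphi^j_{x+th}(h)=f^\circ(x+th;h)\le f^\circ(x;h)-\gamma_j\le\varphi^j_x(h).$$

This proves c), and b) follows by (2).

Choose $\varepsilon_j>0$ with sum $1$, decreasing so rapidly that

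$$\|h_j\|\sum_{i>j}\varepsilon_i<\varepsilon_jc_jr_j.$$

Put $\varphi_x=\sum_j\varepsilon_j\varphi^j_x=f^\circ(x;\cdot)+\sum_j\varepsilon_j\psi_{j,x}$. The last series converges uniformly in $x$ and in bounded $h$, so $\varphi$ is admissible. If $x\notin E$, then $\varphi_x\ge f^\circ(x;\cdot)$. If $x\in E$ has index $j$, then

$$\varphi_x(h_j)-f^\circ(x;h_j)\le-\varepsilon_jc_jr_j+\|h_j\|\sum_{i>j}\varepsilon_i<0.$$

Thus $E(f,\varphi)=E$ ■

For an arbitrary $f$, let $N(f)$ be the set of points having no neighbourhood on which $f$ is Lipschitzian. It is closed in $U$. The next theorem is the analogue of Slobodnik's theorem for the Lipschitz condition. A pointwise Lipschitz property in the plane, with $\sigma$-porous exceptional sets, is studied in [7].

**Theorem 3:** *Let $U\subset\mathbf R^n$, and let $f:U\to\mathbf R$ be locally Lipschitzian on each line. Then $N(f)$ is thin.*

**Proof:** The case $n=1$ is trivial. Multiplying $f$ by smooth functions with compact support in $U$, we may assume that $U=\mathbf R^n$. A function continuous on all lines in $\mathbf R^n$ is of the first Baire class ([1: Theorem 1.1], [15]). Hence the set $R$ of continuity points of $f$ is residual.

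*Step 1.* Let $T_m$ be the set of pairs $(x,h)$ such that

$$|f(x+th)-f(x+t'h)|\le m|t-t'|\quad\text{for }|t|,|t'|\le1/m. \tag{9}$$

Every pair belongs to some $T_m$. We claim that, for open $W$, the inclusion $\{x\}\times W\subset\overline{T_m}$ implies $\{x\}\times W\subset T_m$.

Fix nonzero $t,t'\in[-1/m,1/m]$. Passing to the limit gives (9) for all $h\in W$ with $x+th,\,x+t'h\in R$, thus for all $h\in W$ outside a set $P$ of first category. Take any $h\in W$. By the Kuratowski–Ulam theorem in polar coordinates about $h$, some ray issuing from $h$ meets $P$ in a set of first category on that ray. The left side of (9) is continuous along the ray, so (9) holds at $h$. The cases $t=0$ and $t'=0$ follow by continuity. This proves the claim.

Let $W$ run over the open balls with rational centre and radius whose closures omit $0$. By the claim, the sets

$$F(W,m)=\{x\mid\{x\}\times W\subset T_m\}$$

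are closed. By the claim and Baire's theorem,

$$\mathbf R^n=\bigcup_{W\subset W_0,\ m\ge1}F(W,m)\quad\text{for every nonempty open }W_0. \tag{10}$$

Call $n$ sets *independent* if any $n$ vectors chosen one from each are linearly independent. Every nonempty open set contains $n$ independent balls.

*Step 2.* We show that $N(f)$ is covered by countably many Lipschitz hypersurfaces. Apply Proposition 2 with $k=1$ to each $F=F(W,m)$, using the ball $W$ and $\delta=1/m$. It suffices to prove that a point $x$ lying in none of the resulting sets $F\setminus G$ is not in $N(f)$.

By (10), $x\in F(W_i,m_i)$ for some independent balls $W_1,\dots,W_n$. Hence

$$x=y_i+t_ih_i,\qquad y_i\in F(W_i,m_i),\quad h_i\in W_i,\quad 0<|t_i|<1/m_i.$$

For $w$ near $x$ we have $(w-y_i)/t_i\in W_i$. By (9) there are therefore a ball $V$ about $x$ and a constant $M$ such that

$$|f(w)-f(w')|\le M\|w-w'\|$$

whenever $w,w'\in V$ lie on a line through one of the points $y_i$.

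The vectors $y_i-x$ are linearly independent, so

$$\Phi(u)=\Big(x+\sum_iu_iy_i\Big)\Big/\Big(1+\sum_iu_i\Big)$$

is a diffeomorphism near $u=0$. It maps lines parallel to the $i$-th axis into lines through $y_i$. Thus, on a small cube about $0$, the function $f\circ\Phi$ is Lipschitzian in each variable with a common constant. It is then Lipschitzian on the cube, and $x\notin N(f)$.

*Step 3.* It remains to show that $N(f)\cap S$ is nowhere dense in $S$ for every Lipschitz hypersurface $S$. Put

$$W_0=\{h\mid(\operatorname{Lip}g)\|\pi h\|<\|\kappa h\|\}.$$

For $h\in W_0$, the map $(z,t)\mapsto z+th$ is a homeomorphism of $S\times\mathbf R$ onto $\mathbf R^n$. Indeed, by the contraction principle the equation $\kappa w-t\kappa h=g(\pi w-t\pi h)$ has a unique solution $t$, which depends continuously on $w$.

Let $S'\subset S$ be nonempty and relatively open. Using (10) and Baire's theorem $n$ times, we find independent balls $W_i\subset W_0$, integers $m_i$, and a nonempty relatively open $S''\subset S'$ contained in every $F(W_i,m_i)$.

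Take $x\in S''$ and $h_i\in W_i$. The set $\{z+th_i\mid z\in S'',\ |t|<1/m_i\}$ is a neighbourhood of $x$. In it, $f$ is Lipschitzian with constant $m_i/\|h_i\|$ on all lines parallel to $h_i$. Since the $h_i$ form a basis, $x\notin N(f)$. As $N(f)$ is closed, the assertion follows ■

We can now state the main result.

**Theorem 4:** *For a subset $E$ of a separable Banach space $X$, the following conditions are equivalent:*

(i) *$E$ is thin;*

(ii) *$E=E(f,\varphi)$ for some locally Lipschitzian $f:X\to\mathbf R$ and some admissible $\varphi$;*

(iii) *there are a Lipschitzian $f:X\to\mathbf R$ and an admissible $\varphi$ such that*

$$\partial\varphi_x(0)\subsetneq\partial f(x)\ \text{ for }x\in E,\qquad \partial\varphi_x(0)=\partial f(x)\ \text{ for }x\notin E.$$

*If $\dim X<\infty$, they are also equivalent to:*

(iv) *$E=E(f,\varphi)$ for some function $f:X\to\mathbf R$ and some admissible $\varphi$.*

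**Proof:** The implications (iii) ⇒ (ii) ⇒ (iv) are clear, and (ii) ⇒ (i) follows from Theorems 1 and 2. If $\dim X<\infty$ and (iv) holds, then Theorem 2 gives

$$E\subset N(f)\cup D_1\big(f|_{X\setminus N(f)}\big).$$

This set is thin by Proposition 1 and Theorems 1 and 3.

We prove (i) ⇒ (iii). Neither condition depends on the choice of an equivalent norm. By Kadec's theorem (see [5: Chapter II]) we may therefore assume that the norm is locally uniformly rotund: if $\|h_m\|=\|v\|=1$ and $\|h_m+v\|\to2$, then $h_m\to v$.

Cover $E$ by sets $F_j$ as in Proposition 4 with $k=1$, and take $f$, $\bar p$, $C_j$ from that proposition. Let $v_j\in K_j$ be a unit vector. Choose $0<\varepsilon_j\le4^{-j-1}$ such that every unit vector $h$ with $\|h+v_j\|>2-\varepsilon_j$ lies in $C_j$. Define

$$q_j(h)=\max\{\langle x^*,h\rangle\mid\|x^*\|\le1,\ \langle x^*,v_j\rangle\le1-\varepsilon_j\}.$$

Then $q_j$ is sublinear, $(1-\varepsilon_j)\|h\|\le q_j(h)\le\|h\|$, and $q_j(v_j)<1$.

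Moreover, $q_j(h)<\|h\|$ implies $h\in C_j$. To see this, let $\|h\|=1$ and choose $x^*$ with $\|x^*\|=\langle x^*,h\rangle=1$. Since $q_j(h)<1$, we have $\langle x^*,v_j\rangle>1-\varepsilon_j$, and hence $\|h+v_j\|>2-\varepsilon_j$.

Put $\varphi_x=\bar p(x)q_j$ if $x\in E$ has index $j$, and $\varphi_x=f^\circ(x;\cdot)$ if $x\notin E$. By (4), the relations in (iii) hold. It remains to check admissibility.

Since $\varphi_z\le f^\circ(z;\cdot)$ for all $z$, conditions b) and c) hold at every pair $(x,h)$ with $\varphi_x(h)=f^\circ(x;h)$. For any other pair, $x\in E$ has some index $j$ and $h\in C_j$. Then (5) gives, for small $t\ne0$,

$$\varphi_{x+th}(h)\le f^\circ(x+th;h)\le\big(\bar p(x)-\tfrac12\,4^{-j}\big)\|h\|\le\bar p(x)(1-\varepsilon_j)\|h\|\le\varphi_x(h).$$

This proves c), and b) follows by (2) ■

The implication (iv) ⇒ (i) fails in every infinite-dimensional space.

**Proposition 6:** *If $\dim X=\infty$, there are a continuous $f:X\to\mathbf R$ and an admissible $\varphi$ such that $E(f,\varphi)$ cannot be covered by countably many Lipschitz hypersurfaces.*

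**Proof:** By [10] there is a biorthogonal sequence $(v_m,v_m^*)_{m\ge1}$ such that $\|v_m\|=1$, $\|v_m^*\|\le C$, and the $v_m$ span a dense subspace. Consider the compact set

$$Q=\Big\{\sum_mt_mv_m\ \Big|\ |t_m|\le8^{-m}\Big\},$$

and let $d$ be the distance to $Q$.

Let $\mu$ be the distribution of $\sum t_mv_m$ for independent, uniformly distributed $t_m\in[-8^{-m},8^{-m}]$. For a Lipschitz hypersurface $S$, the open set $\{v\mid(\operatorname{Lip}g)\|\pi v\|<\|\kappa v\|\}$ contains a finite combination $v$ of the $v_m$. Each line parallel to $v$ meets $S$ at most once, so $\mu(S)=0$ by Fubini's theorem. Since $\mu(Q)=1$, it suffices to obtain $E(f,\varphi)=Q$.

Take a smooth $\chi$ with compact support in $]1,2[$ and $\chi(3/2)=1$. Take a smooth $\omega$ supported in $[-1,1]$ with $\omega(0)=0$ and $\omega'(0)=1$. Define

$$f(z)=\sum_m4^{-m}\chi\big(2^md(z)\big)\,\omega\big(8^m\langle v_m^*,z\rangle\big).$$

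Near each point outside $Q$ at most one term is nonzero, so $f$ is locally Lipschitzian there. Also $|f|\le c\,d^2$ for some constant $c$. Thus $f$ is continuous and has derivative $0$ on $Q$. Put $\varphi_z=0$ for $z\in Q$, and $\varphi_z=f^\circ(z;\cdot)$ otherwise.

Only condition c) at points $x\in Q$ needs checking. Let $z=x+th\notin Q$. Either $f$ vanishes near $z$, or $z$ lies in the support of the $m$-th term for some $m$. In the latter case

$$2^{-m}\le d(z)\le|t|\,\|h\|,\qquad |t|\,|\langle v_m^*,h\rangle|\le2\cdot8^{-m},$$

whence $|\langle v_m^*,h\rangle|\le2\cdot4^{-m}\|h\|$. With $c'$ depending only on $\chi$ and $\omega$, we obtain

$$f^\circ(z;h)\le c'\big(2^{-m}\|h\|+2^m|\langle v_m^*,h\rangle|\big)\le3c'2^{-m}\|h\|\le3c'|t|\,\|h\|^2.$$

Hence $\varphi$ is admissible.

Finally, let $x\in Q$ and $h=\sum_m2^{-m}v_m$. The points $x_m=x-\langle v_m^*,x\rangle v_m$ lie in $Q$ and tend to $x$. For $s\ge0$,

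$$d(x_m+sv_{m+1})\ge(s-2\cdot8^{-m-1})/C.$$

So there are $s_m\to0$ such that $z_m=x_m+s_mv_{m+1}$ satisfies $2^md(z_m)=3/2$. Since $\langle v_m^*,z_m\rangle=0$, we get $f'_+(z_m;h)=1$. Therefore $f^\circ(x;h)\ge1>\varphi_x(h)$ ■

**Remark:** Separability cannot be omitted either. By Theorem 4 (iii), there are an $L$-Lipschitzian $f_0$ on $\mathbf R^2$ with $f_0(0)=0$ and an admissible $\varphi^0$ such that $|\varphi^0_x(h)|\le L\|h\|$ and $0\in E(f_0,\varphi^0)$. For an uncountable set $\Gamma$, define on $X=\ell^1(\Gamma,\mathbf R^2)$

$$f(x)=\sum_{\nu\in\Gamma}f_0(x_\nu),\qquad\varphi_x(h)=\sum_{\nu\in\Gamma}\varphi^0_{x_\nu}(h_\nu).$$

Then $f$ is Lipschitzian, and $\varphi$ is admissible by Fatou's lemma. Every $x$ has a zero coordinate $x_\nu$. Using directions supported at $\nu$, we find that $E(f,\varphi)=X$.

## 5. Applications

The exceptional set can be confined to a thin set which does not depend on the approximations. This limits what can be gained by using admissible families in the multiplier rules of [8].

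**Corollary 1:** *Let $f_0,\dots,f_m:U\to\mathbf R$ possess admissible families. Assume that these functions are locally Lipschitzian or that $\dim X<\infty$. Then there is a thin set $T$, depending only on the functions, with the following property. If $x\in U\setminus T$, then each $f_i$ is Lipschitzian near $x$, and*

$$0\in\sum_{i=0}^m\lambda_i\,\partial f_i(x)\quad\text{implies}\quad0\in\sum_{i=0}^m\lambda_i\,\partial\varphi^i_x(0)$$

*for all $\lambda_i\ge0$ and all admissible families $\varphi^i$ for $f_i$.*

**Proof:** Let $T$ be the union of the sets $N(f_i)$ and $D_1(f_i|_{U\setminus N(f_i)})$. It is thin by Proposition 1 and Theorems 1 and 3. Outside $T$, Theorem 2 gives $\partial f_i(x)\subset\partial\varphi_x^i(0)$ ■

Thus, among the points satisfying Clarke's multiplier rule, all choices of admissible families together can exclude only a thin set.

Our results also allow properties of a function to be recovered from its restrictions to lines. Recall from [4] that a function Lipschitzian near $x$ is *regular* at $x$ if its one-sided directional derivatives at $x$ exist and equal $f^\circ(x;\cdot)$. It is *strictly differentiable* at $x$ if and only if $\partial f(x)$ is a singleton.

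**Corollary 2:** *Let $f:U\to\mathbf R$, and assume that $f$ is locally Lipschitzian or that $\dim X<\infty$. If the restriction of $f$ to every line is locally Lipschitzian and regular, then $f$ is regular outside a thin set. If these restrictions are of class $C^1$, then $f$ is strictly differentiable outside a thin set.*

**Proof:** By Theorems 1 and 3, at each $x$ outside a thin set the function $f$ is Lipschitzian near $x$ and the exact vectors $h$ are dense. For these vectors, regularity on lines gives $f^\circ(x;h)=f'(x;h)$. Both sides are continuous in $h$, so equality holds for all $h$. In the $C^1$ case, the sublinear function $f^\circ(x;\cdot)=f'(x;\cdot)$ is odd, and hence linear ■

Under a weaker smoothness assumption on lines, ZAJÍČEK [13] obtained Fréchet differentiability outside a set of first category for locally Lipschitzian functions on Asplund spaces. His example in [14] shows that "every line" in Corollary 2 cannot be replaced by "almost every line".
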